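\documentclass{amsart}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmgeo}{Theorem~\ref{thm:geodesic}}
\newtheorem*{thmnormed}{Theorem~\ref{thm:normed}}
\newtheorem*{thmriem}{Theorems~\ref{thm:stable} and~\ref{thm:cut}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\numberwithin{equation}{section}

\newcommand{\Fin}{\operatorname{Fin}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Where is magnitude generically continuous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Magnitude is nowhere continuous on the Gromov--Hausdorff space of finite metric spaces, but data usually lie in a fixed ambient space. We ask which ambient spaces make magnitude continuous, or generically continuous, on their finite subsets. For normed spaces there is a dichotomy: outside the finite-dimensional positive definite case, where continuity is known, magnitude is nowhere continuous. In every complete Riemannian manifold of dimension at least two, positive definite or not, magnitude is pointwise Lipschitz on a dense open set of finite subsets, with no bound on cardinality. If the manifold is not homeomorphic to a sphere, a set with invertible similarity matrix is a point of continuity exactly when none of its points is a cut point of another. We also prove that a geodesic space is of negative type if and only if all its finite subsets have magnitude at all scales.
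\end{abstract}

\maketitle

\section{Introduction}

The magnitude of a finite metric space $X$, introduced by Leinster \cite{Leinster}, is computed from the \emph{similarity matrix} $Z_X(x,y)=e^{-d(x,y)}$. A \emph{weighting} is a solution $w$ of $Z_Xw=\mathbf 1$. When one exists, the \emph{magnitude} $|X|$ is the sum of its entries. Writing $tX$ for $X$ with its distances multiplied by $t>0$, one reads $|tX|$ as the effective number of points of $X$ at scale $t$.

To use magnitude on data, one would like nearby spaces to have nearby magnitudes. Katsumasa, Roff and Yoshinaga \cite{KRY} proved that this fails at every point of Gromov--Hausdorff space where magnitude is defined. In particular, magnitude does not satisfy their Formulation~A of generic continuity, which asks for a dense open set of points of continuity. They proved instead that it respects generic limits along lines to spaces with invertible similarity matrix. Yoshinaga \cite{Yoshinaga} has since proved approximate continuity at such spaces on strata of fixed cardinality, and Hiyoshi \cite{Hiyoshi} has proved continuity among spaces with nonnegative weightings.

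The authors of \cite{KRY} also proposed a second approach: fix an ambient space $W$, and find conditions on $W$ under which magnitude is stable on its finite subsets. Let $\Fin(W)$ denote the set of nonempty finite subsets of $W$ with the Hausdorff metric $d_H$. Recall that $W$ is \emph{positive (semi)definite} if $Z_X$ is so for every $X\in\Fin(W)$. It is of \emph{negative type} if $\sum c_xc_yd(x,y)\le0$ for every finitely supported $c$ with $\sum c_x=0$. This holds if and only if every $tW$ is positive semidefinite, and then every $tW$ is positive definite \cite[Thm.~3.3]{MeckesPD}. Conjecture~1.3 of \cite{KRY} asserted that magnitude is continuous on $\Fin(U)$ for every finite-dimensional positive definite normed space $U$. Kali\v snik and Le\v snik \cite{KL} proved this for $\ell_1^n$, and Pendyala \cite[Thm.~5.1]{Pendyala} proved it in general.

Those results assume positive definiteness, which many natural ambient spaces lack. Is the assumption necessary? When it fails, can magnitude still be \emph{generically continuous}, in the sense of being defined and continuous on a dense open subset of $\Fin(W)$? We answer both questions for normed spaces, the first for geodesic spaces at generic scales, and the second for complete Riemannian manifolds.

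\subsection*{Summary of results}

Our first theorem says that, among geodesic spaces, only those of negative type can have stable magnitude at all scales.

\begin{thmgeo}
Let $W$ be a geodesic space. For every $t$ in a dense open subset of $(0,\infty)$, either $tW$ is positive semidefinite, or it has a finite subset with no weighting, near which magnitude is unbounded. In particular, $W$ is of negative type if and only if every finite subset of $W$ has magnitude at every scale.
\end{thmgeo}

Singular similarity matrices are easy to find. The difficulty is that magnitude need not notice them (Example~\ref{ex:cancel}), and we must show that they cannot all go unnoticed. A local form of the argument gives an obstruction to generic continuity in terms of infinitesimal geometry (Theorem~\ref{thm:local}). It also gives a strong converse to the conjecture of \cite{KRY}.

\begin{thmnormed}
Let $U$ be a real normed space. Unless $U$ is finite-dimensional and positive definite, magnitude is unbounded on every nonempty open subset of $\Fin(U)$, and so is nowhere continuous.
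\end{thmnormed}

Combined with Pendyala's theorem, this classifies normed spaces completely. For instance, $\ell_p^n$ is positive definite exactly when $p\le2$ or $n\le2$ \cite[\S3]{MeckesPD}. In those cases magnitude is continuous everywhere, and in all others it is continuous nowhere.

Riemannian manifolds behave differently. In them Formulation~A always holds, although continuity everywhere usually fails. Call a finite subset \emph{cut-free} if none of its points lies in the cut locus of another.

\begin{thmriem}
Let $M$ be a complete connected Riemannian manifold of dimension at least two, with its geodesic distance.
\begin{enumerate}
\item The cut-free sets with invertible similarity matrix form a dense open subset of $\Fin(M)$. For each such $X$ there is a constant $C_X$ such that
\[\bigl||Y|-|X|\bigr|\le C_X\,d_H(X,Y)\]
for all finite sets $Y$ close enough to $X$, of any cardinality.
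\item Suppose $M$ is not homeomorphic to a sphere and $X$ is not cut-free. Then magnitude takes every real value in every neighbourhood of $X$.
\end{enumerate}
\end{thmriem}

Part (2) also bears on the definition of magnitude for compact spaces. Meckes showed that for a compact positive definite space, the magnitudes of increasingly dense finite subsets have a limit, possibly infinite, which does not depend on the subsets \cite[\S2]{MeckesPD}. For a flat torus or a real projective plane, at any scale, that limit can be any real number (Corollary~\ref{cor:closed}).

\subsection*{Open questions}

Our results on normed spaces and Riemannian manifolds hold at every scale. In general geodesic spaces we use the scale as a free parameter, and so lose an exceptional set of scales.

\begin{question}
Do Theorems~\ref{thm:geodesic} and~\ref{thm:local} hold for every $t>0$?
\end{question}

In a Finsler manifold, generic continuity at all scales forces the tangent norms to be positive definite (Example~\ref{ex:local}). We do not know the converse.

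\begin{question}
Is magnitude generically continuous in every complete reversible Finsler manifold whose tangent norms are positive definite?
\end{question}

\section{Adding points to a finite metric space}
\label{sec:schur}

This section collects the linear algebra used throughout. Fix a metric space $W$ and a scale $t$, and put $k(x,y)=e^{-td(x,y)}$. We identify vectors indexed by finite subsets of $W$ with finitely supported signed measures, and extend kernels bilinearly. Thus $\mu$ has \emph{mass} $\mu(1)$ and \emph{potential} $k(\mu,\cdot)$. If $Z_{tS}$ has a null vector of nonzero mass, then $tS$ has no weighting.

Call a finite set $B$ \emph{nonsingular} at scale $t$ if $Z_{tB}$ is invertible. The function $\det Z_{tB}$ is analytic in $t$ and tends to $1$ as $t\to\infty$, so its zeros are isolated. For nonsingular $B$, define
\[
L_b=\sum_{c\in B}Z_{tB}^{-1}(b,c)\,k(c,\cdot),\qquad r_B=1-\sum_{b\in B}L_b,
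\]
\[
k_B(x,y)=k(x,y)-\sum_{b\in B}k(x,b)L_b(y).
\]
Then $1-r_B$ is the potential of the weighting $w$ of $tB$. The kernel $k_B$ is symmetric, and the functions $r_B$ and $k_B(\cdot,y)$ are Lipschitz and vanish on $B$. We allow $B=\emptyset$, with $r_B=1$ and $k_B=k$. Block elimination gives the following.

\begin{lemma}
\label{lem:schur}
Let $B$ be nonsingular and let $C$ be a finite set disjoint from $B$.
\begin{enumerate}
\item We have $\det Z_{t(B\cup C)}=\det Z_{tB}\cdot\det(k_B|_C)$. The null vectors of $Z_{t(B\cup C)}$ are the measures $\omega-\sum_b\omega(L_b)\delta_b$ with $\omega\in\ker(k_B|_C)$. Such a measure has mass $\omega(r_B)$.
\item Suppose $B\cup C$ is nonsingular. Its weighting restricts to $\omega=(k_B|_C)^{-1}r_B$ on $C$, and has the value $w(b)-\omega(L_b)$ at $b\in B$. Writing $(f,g)_C=f^\top(k_B|_C)^{-1}g$ for functions restricted to $C$, we have
\begin{align*}
|t(B\cup C)|&=|tB|+(r_B,r_B)_C,\\
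r_{B\cup C}(x)&=r_B(x)-(r_B,k_B(\cdot,x))_C,\\
k_{B\cup C}(x,y)&=k_B(x,y)-(k_B(\cdot,x),k_B(\cdot,y))_C.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:near}
Let $B$ be nonsingular, and let $\mu$ have mass zero and support of diameter at most $\eps$. Then
\[k_B(\mu,\mu)=-t\,d(\mu,\mu)+O(\eps^2).\]
The implied constant depends only on upper bounds for $t$, $\#B$, $\|Z_{tB}^{-1}\|$ and the total variation of $\mu$. In particular, $k_B(z,z)=2t\,d(z,a)+O(d(z,a)^2)$ for $a\in B$.
\end{lemma}

\begin{proof}
Expanding the exponential gives the estimate for $k(\mu,\mu)$. The remaining term is quadratic in the numbers $\mu(k(b,\cdot))$, each of which is $O(\eps)$. For the last claim, take $\mu=\delta_z-\delta_a$.
\end{proof}

Consequently, adding a point at small distance $\eps$ from a nonsingular set $B$ keeps it nonsingular, and changes $|tB|$, $r_B$ and $k_B$ by $O(\eps)$. We now turn to singular sets.

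\begin{definition}
A pair $(S,t_0)$ is a \emph{crossing} if $Z_{t_0S}$ has a one-dimensional kernel and $\det Z_{tS}$ changes sign at $t=t_0$. A crossing is a \emph{pole} if its null vector has nonzero mass.
\end{definition}

We will study a crossing by splitting one of its points in two. Suppose the kernel of $Z_{t_0S}$ is spanned by $v$, and $v(a)\neq0$. The adjugate of $Z_{t_0S}$ is a nonzero multiple of $vv^\top$, so $B=S\setminus\{a\}$ is nonsingular for $t$ near $t_0$. For such $t$, and for $z$ near $a$, put
\[\alpha_t(z)=k_B(z,z),\qquad \rho_t(z)=r_B(z).\]
These are analytic functions of $t$ and the distances from $z$ to $B$. Hence they and their $t$-derivatives are Lipschitz in $z$.

For distinct $z,z'$ near $a$, let $\nu=\delta_z-\delta_{z'}$ and define
\begin{equation}
\label{eq:E}
E=k_B(\nu,\nu)=2t\,d(z,z')+O(d(z,z')^2),\qquad \theta=\frac{\alpha_t(z)-\alpha_t(z')}{2E}.
\end{equation}
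Note that $\theta$ is bounded. The measure $\omega=(\frac12-\theta)\delta_z+(\frac12+\theta)\delta_{z'}$ is $k_B$-orthogonal to $\nu$, and
\begin{equation}
\label{eq:split}
\begin{aligned}
\Lambda_t(z,z')&:=k_B(\omega,\omega)=\tfrac12\bigl(\alpha_t(z)+\alpha_t(z')\bigr)-E\bigl(\tfrac14+\theta^2\bigr),\\
\Theta_t(z,z')&:=\omega(r_B)=\tfrac12\bigl(\rho_t(z)+\rho_t(z')\bigr)-\theta\bigl(\rho_t(z)-\rho_t(z')\bigr).
\end{aligned}
\end{equation}
For $z=z'$ we set $E=\theta=0$. Then $\Lambda$ and $\Theta$ are continuous in $(t,z,z')$ and analytic in $t$.

By Lemma~\ref{lem:schur}, the pair $(B\cup\{z,z'\},t)$ is a crossing exactly when $\Lambda$, as a function of the scale, changes sign at $t$. Its null vector then extends $\omega$ and has mass $\Theta_t$. Where $\Lambda_t\ne0$, we have
\begin{equation}
\label{eq:splitmag}
|t(B\cup\{z,z'\})|=|tB|+\frac{\Theta_t^2}{\Lambda_t}+O(d(z,z')).
\end{equation}

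\section{Stability at all scales forces negative type in geodesic spaces}
\label{sec:geodesic}

Throughout this section, $W$ is a geodesic space. We may assume it has more than one point.

\begin{theorem}
\label{thm:geodesic}
For every $t$ in a dense open subset of $(0,\infty)$, either $tW$ is positive semidefinite, or it has a finite subset with no weighting, near which magnitude is unbounded. In particular, $W$ is of negative type if and only if every finite subset of $W$ has magnitude at every scale.
\end{theorem}

\begin{example}
\label{ex:cancel}
The theorem fails for general metric spaces. Take two triples of points, with distance $1$ within each triple and distance $\ell$ between the triples. This space is of negative type exactly when $\ell\ge2/3$, and its five-point subsets are exactly when $\ell\ge7/12$. Let $\ell=3/5$. Every proper subset has a weighting at every scale. So does the whole space, since it is homogeneous. Yet it is not of negative type.
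\end{example}

The theorem rests on two propositions. The first is stated relative to a fixed set $X$, for use in Section~\ref{sec:normed}. Call $a\in W$ \emph{free} if some closed ball about $a$, of radius $\eta>0$, is isometric to $[-\eta,\eta]$. The free points form an open set.

\begin{proposition}
\label{prop:poles}
Let $X\subseteq W$ be finite, let $O\subseteq W\setminus X$ be open and path-connected, and let $J\subseteq(0,\infty)$ be an open interval. Assume that:
\begin{enumerate}
\item at every scale in $J$, the set $X$ is nonsingular, and $k_X(p,p)>0$ and $r_X(p)\neq0$ for all $p\in O$;
\item at some scale in $J$, the kernel $k_X$ is not positive semidefinite on $O$;
\item either $X=\emptyset$, or $O$ contains no free point.
\end{enumerate}
Then there is a pole $(X\cup C,t_0)$ with $C\subseteq O$ and $t_0\in J$.
\end{proposition}

\begin{proposition}
\label{prop:persist}
Let $(S,t_0)$ be a pole and let $\mathcal U$ be a neighbourhood of $S$ in $\Fin(W)$. For every $t$ in some open interval with endpoint $t_0$, the function $A\mapsto|tA|$ is unbounded above and below on $\mathcal U$. Moreover, it is unbounded near some member of $\mathcal U$ that has no weighting at scale $t$.
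\end{proposition}

We deduce the theorem first, and then prove the propositions.

\begin{proof}[Proof of Theorem~\ref{thm:geodesic}]
The set $T$ of scales at which $tW$ is not positive semidefinite is open. Apply the propositions with $X=\emptyset$, $O=W$ and $J$ any open interval in $T$. They show that the second alternative holds on a subinterval of $J$, and hence on a dense open subset of $T$. This proves the first claim.

If $W$ is not of negative type, then $T\ne\emptyset$, so some finite subset has no weighting at some scale. If $W$ is of negative type, then all its similarity matrices are invertible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:persist}]
Split a point $a$ in the support of the null vector. Since $(S,t_0)$ is a pole, $\Theta$ is bounded away from zero near $(t_0,a,a)$. Take $z\neq a$ close to $a$. If $\alpha_{t_0}(z)\ne0$, put $z'=z$; otherwise put $z'=a$. In both cases $\Lambda_{t_0}(z,z')\ne0$, by \eqref{eq:split}.

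The function $\Lambda_t(a,a)=\alpha_t(a)$ changes sign at $t_0$. So for all $t$ close to $t_0$ on one side, $\Lambda_t(a,a)$ and $\Lambda_t(z,z')$ have opposite signs. Slide $(z,z')$ to $(a,a)$ along a geodesic. On the way, $\Lambda_t$ takes all values near $0$, and \eqref{eq:splitmag} gives the first claim. The first zero of $\Lambda_t$ along the path gives the second.
\end{proof}

For Proposition~\ref{prop:poles} we need three lemmas. The first produces a crossing. It uses the device of dividing a coefficient equally between two nearby points, which appears in Venet's work on Brownian fields \cite[\S3]{Venet}.

\begin{lemma}
\label{lem:crossing}
Under assumptions (1) and (2) of Proposition~\ref{prop:poles}, there is a crossing $(X\cup C,t_0)$, with $\emptyset\ne C\subseteq O$ and $t_0\in J$, whose null vector is nonzero at every point of $C$.
\end{lemma}

\begin{proof}
In this proof, definiteness and singularity of subsets of $O$ refer to $k_X$. We first claim that some finite $C_1\subseteq O$ is positive definite at a scale $t_1\in J$ and not positive semidefinite at a scale $t_2\in J$.

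Suppose not. We show by induction that every finite subset of $O$ is positive semidefinite throughout $J$, contradicting (2). This holds for singletons by (1). Suppose it holds for $C'\ne\emptyset$, so that $C'$ is positive definite except at isolated scales. Given $x\in O\setminus C'$, move $x$ along a path in $O$ until it first meets $C'$. This gives points $x_\sigma\notin C'$ for $0\le\sigma<1$. Put
\[A_\pm=\{\sigma:\ \pm\det(k_X|_{C'\cup\{x_\sigma\}})>0\text{ at some scale in }J\}.\]
These sets are open, and they cover $[0,1)$ because the zeros in $t$ are isolated. If $\sigma\in A_+$, then $C'\cup\{x_\sigma\}$ is positive definite at some scale in $J$. By supposition it is then positive semidefinite throughout $J$, so $\sigma\notin A_-$. By Lemma~\ref{lem:near}, $A_+$ contains all $\sigma$ near $1$. Connectedness gives $0\in A_+$, which completes the induction and proves the claim.

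The properties of $C_1$ survive small perturbations. Lipschitz functions on an interval are differentiable almost everywhere. So we can move the points of $C_1$, one at a time, to arrange the following: each point is interior to a geodesic segment along which the distances to the points of $X$, and to the earlier points of $C_1$, are differentiable at that point.

Going from $t_1$ towards $t_2$, let $t_0$ be the first scale at which $C_1$ is singular. Let $C$ be a minimal subset of $C_1$ that is singular at $t_0$. By minimality, the kernel of $Z_{t_0(X\cup C)}$ is spanned by one vector $v$, which is nonzero throughout $C$. Split the last point $a$ of $C$, normalizing $v(a)=1$. Then $\alpha_t(a)>0$ on one side of $t_0$, and $\alpha_{t_0}$ is differentiable at $a$ along a segment.

If the derivative is nonzero, take $z=z'$ on the segment with $\alpha_{t_0}(z)<0$. If it is zero, take $z\neq a$ on the segment and $z'=a$. In both cases $\Lambda_{t_0}(z,z')<0$ for $z$ near $a$. Hence $\Lambda_t(z,z')$ changes sign at a scale that tends to $t_0$ as $z\to a$. At that scale $\theta$ tends to $0$, and the null vector tends to $v$ on $C\setminus\{a\}$. So for $z$ close enough to $a$, this crossing has the required property.
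\end{proof}

The second lemma shows that the absence of poles is very restrictive. At a point of the support of the null vector, either the limiting weight vanishes or the space looks like a line.

\begin{lemma}
\label{lem:first}
Let $(S,t_0)$ be a crossing whose null vector is nonzero at $a$, and put $B=S\setminus\{a\}$. Suppose that $(B\cup\{z,z'\},t)$ is never a pole for $z,z'$ near $a$ and $t$ near $t_0$. Write $\alpha=\alpha_{t_0}$ and $\rho=\rho_{t_0}$. Then:
\begin{enumerate}
\item the weight of $a$ in $tS$ has a finite limit $w(a)$ as $t\to t_0$;
\item $\rho(z)=w(a)\alpha(z)+o(d(z,a))$ as $z\to a$;
\item if $w(a)\ne0$, and distinct points $z,z'$ tend to $a$ in such a way that $d(z,a)+d(z',a)=O(d(z,z'))$, then
\[|\alpha(z)-\alpha(z')|/d(z,z')\to2t_0.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $z=z'=a$ shows that $\rho(a)=\alpha(a)=0$. Put $\eta=d(z,a)+d(z',a)$. As $\eta\to0$, the function $t\mapsto\Lambda_t(z,z')$ tends uniformly to $\alpha_t(a)$. It therefore changes sign at a scale $\tau=\tau(z,z')$ which tends to $t_0$. This crossing is not a pole, so
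\begin{equation}
\label{eq:both}
\Lambda_\tau(z,z')=\Theta_\tau(z,z')=0.
\end{equation}
By \eqref{eq:split}, it follows that $\alpha_\tau(a)$ and $\rho_\tau(a)$ are $O(\eta)$. Since the $t$-derivatives are Lipschitz, for $x\in\{z,z'\}$ we also have
\begin{equation}
\label{eq:add}
\alpha_\tau(x)=\alpha_\tau(a)+\alpha(x)+o(\eta),\qquad
\rho_\tau(x)=\rho_\tau(a)+\rho(x)+o(\eta).
\end{equation}

The weight of $a$ is $\rho_t(a)/\alpha_t(a)$, a quotient of analytic functions. If (1) fails, its absolute value tends to infinity, so $\alpha_\tau(a)=o(\eta)$. Taking $z'=z$ in \eqref{eq:both} and \eqref{eq:add} gives $\alpha(z)=o(d(z,a))$. Taking $z'=a\neq z$ then gives $\Lambda_\tau=-t_0\eta/2+o(\eta)$, which contradicts \eqref{eq:both}. This proves (1).

Now $\rho_\tau(a)=w(a)\alpha_\tau(a)+o(\eta)$, and taking $z'=z$ proves (2). For general $z,z'$, it follows that $\rho_\tau-w(a)\alpha_\tau$ is $o(\eta)$ at both points. Substituting in \eqref{eq:split}, and using $\alpha_\tau(z)-\alpha_\tau(z')=2E\theta$, we obtain
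\[0=\Theta_\tau-w(a)\Lambda_\tau=w(a)\,E\,\bigl(\tfrac14-\theta^2\bigr)+o(\eta).\]
In the situation of (3), $E$ is comparable to $\eta$, so $|\theta|\to\frac12$. By \eqref{eq:E} and \eqref{eq:add}, this is the claim.
\end{proof}

Call $a$ a \emph{branch point} if three unit-speed geodesics $\gamma_1,\gamma_2,\gamma_3$ start at $a$ and satisfy $d(\gamma_i(u),\gamma_j(u))\ge u$ for $i\ne j$ and all small $u>0$.

\begin{lemma}
\label{lem:branch}
Every nonempty open subset of $W$ contains a free point or a branch point. In Lemma~\ref{lem:first}, if $a$ is a branch point then $w(a)=0$.
\end{lemma}

\begin{proof}
Take a nondegenerate geodesic segment $\gamma$ in the open set. If its midpoint is not free, there are points $y\notin\gamma$ arbitrarily close to the midpoint. A point $a$ of $\gamma$ nearest to such a $y$ is interior to $\gamma$. The two directions along $\gamma$, together with a geodesic from $a$ to $y$, make $a$ a branch point.

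If $a$ is a branch point and $w(a)\ne0$, Lemma~\ref{lem:first}(3) gives $\alpha(\gamma_i(u))=\pm2t_0u+o(u)$ for each $i$. Two of the three signs agree. Applying Lemma~\ref{lem:first}(3) to those two geodesics gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poles}]
Suppose there is no such pole. Take the crossing $(S,t_0)$ of Lemma~\ref{lem:crossing}, where $S=X\cup C$. If we move the points of $C$ slightly, there is still a crossing at a nearby scale, and its null vector $v$ is still nonzero throughout $C$. So we may assume that each point of $C$ is a branch point or a free point. Lemma~\ref{lem:first} applies at each of them.

If $O$ has no free points, all the weights on $C$ tend to zero as $t\to t_0$. By Lemma~\ref{lem:schur}(2), $r_X$ then vanishes on $C$ at scale $t_0$, contrary to assumption (1). It remains to treat $X=\emptyset$. In that case the limits $w(a)$ form a weighting of $t_0S$. Let $P$ be its support, which consists of free points.

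\emph{Step 1: $P$ has at least three points.} The set $S$ is singular, so it has at least three points. Clearly $P$ is not empty or a singleton. If $P=\{x,y\}$, the weighting equation at a third point $z$ gives
\[k(x,z)+k(y,z)=1+k(x,y)\ge1+k(x,z)k(y,z).\]
This is impossible, since $(1-k(x,z))(1-k(y,z))>0$.

\emph{Step 2: general position.} Write $a+u$ for the points near a free point $a$, where $u$ is a small real number. A geodesic entering the interval about $a$ must pass through one of its ends. So as the free points of $S$ move, each distance in $S$ is a minimum of at most four affine functions of their coordinates. The coordinate of each free point concerned has coefficient $\pm1$. By choosing $S$ outside finitely many hyperplanes, we may assume that all these distances are affine near $S$. Thus, for $y\in S\setminus\{a\}$, the function $u\mapsto k(y,a+u)$ is a multiple of $e^{\pm tu}$. This remains true when the other free points move slightly.

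We may also assume that $t_0$ is a simple zero of $\det Z_{tS}$. Indeed, take $a\in P$. The analytic function $\alpha_t(a+u)$ has $u$-derivative $\pm2t_0$ at $(u,t)=(0,t_0)$, by Lemma~\ref{lem:first}(3). Its zero set is therefore locally a graph $u=\sigma(t)$. The function $\sigma$ is not constant, since the zeros in $t$ are isolated. We pass to a nearby point of the graph at which $\sigma'\ne0$, and use the letters $S,t_0,v,w,P$ for the new crossing. Step 1 applies to it too.

Now every nearby singular pair with the same number of points is again a crossing, with a simple zero. Its limiting weights $\partial_t\rho_t(a)/\partial_t\alpha_t(a)$ depend continuously on the pair.

\emph{Step 3: the potentials near a point of $P$.} From now on $t=t_0$. For $a\in P$, orient the interval so that $\alpha(a+u)=-2tu+o(u)$. With $B=S\setminus\{a\}$, equation \eqref{eq:E} gives
\[k_B(a+u,a)=-t(u+|u|)+o(u).\]
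The potential of $v$ is $v(a)k_B(\cdot,a)$. It therefore has value and left derivative zero at $a$. The potential of $w$ is $1-\rho+w(a)k_B(\cdot,a)$. By Lemma~\ref{lem:first}(2), it has value $1$ and right derivative zero at $a$. On each side of $a$, both potentials are combinations of $e^{tu}$ and $e^{-tu}$. Hence, for all small $u$ of either sign,
\begin{align}
v(a)e^{tu}+\sum_{y\in S\setminus\{a\}}v(y)k(y,a+u)&=0,\label{eq:left}\\
w(a)e^{-tu}+\sum_{y\in S\setminus\{a\}}w(y)k(y,a+u)&=\cosh tu.\label{eq:right}
\end{align}
These identities hold throughout the interval on which the distances are affine.

\emph{Step 4: the contradiction.} By Step 1, there are distinct $a,b\in P$ at which $v$ has the same sign. Move $b$ to $b'=b+u_b$, with $u_b\ne0$ small. By the implicit function theorem, we can move $a$ to a nearby point $a'=a+u_a$ so that the resulting set $S'$ is singular at the same scale $t$. Let $v'$ be its null vector, chosen close to $v$. By Step 2, $(S',t)$ is a crossing whose limiting weights at $a'$ and $b'$ are nonzero. So $v'$ satisfies \eqref{eq:left} at $a'$ and $b'$, with the same orientations by continuity. Also $v'$ has mass zero, as there are no poles.

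Define a matrix $N$ on $S\times S'$ by
\[N(a,a')=e^{-tu_a},\qquad N(b,b')=e^{-tu_b},\qquad N(x,y)=k(x,y)\ \text{ otherwise}.\]
Then $Nv'=0$. In rows $a$ and $b$ this is \eqref{eq:left} for $S'$, and in the other rows it is $Z_{tS'}v'=0$. By \eqref{eq:right}, the row vector $w^\top N$ has entries $\cosh tu_a$ at $a'$ and $\cosh tu_b$ at $b'$. Its other entries are $1$. Since $v'$ has mass zero,
\[0=w^\top Nv'=v'(a')(\cosh tu_a-1)+v'(b')(\cosh tu_b-1).\]
But $v'(a')$ and $v'(b')$ have the same sign and $u_b\neq0$, so the right-hand side is nonzero.
\end{proof}

\section{In a normed space, magnitude is continuous everywhere or nowhere}
\label{sec:normed}

A single pole does not prevent generic continuity. In this section we show that poles accumulate wherever negative type fails at arbitrarily small scales.

\begin{definition}
A finite metric space $A$ \emph{appears infinitesimally} at $p\in W$ if there are numbers $\eps_j\downarrow0$ and maps $f_j\colon A\to W$ such that $f_j(x)\to p$ and $d(f_j(x),f_j(y))/\eps_j\to d_A(x,y)$ for all $x,y\in A$. We call $p$ \emph{indefinite} if some space that is not of negative type appears infinitesimally at $p$.
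\end{definition}

\begin{theorem}
\label{thm:local}
Let $W$ be a geodesic space, and let $V$ be an open subset in which the indefinite points are dense. Put $\mathcal V=\{X\in\Fin(W):X\cap V\ne\emptyset\}$.
\begin{enumerate}
\item The poles are dense in $\mathcal V\times(0,\infty)$.
\item Suppose $W$ is separable. For all $t$ outside a meagre subset of $(0,\infty)$, the function $A\mapsto|tA|$ is unbounded above and below on every nonempty open subset of $\mathcal V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $X\in\mathcal V$, a number $\eps>0$ and an open interval $J$ of scales. Shrink $J$ so that $\bar J$ is compact in $(0,\infty)$ and $X$ is nonsingular on $\bar J$. By Lemma~\ref{lem:near}, there is $p\in V\setminus X$ within $\eps/2$ of $X$ with $k_X(p,p)>0$ on $\bar J$. The number $r_X(p)$ is meromorphic in $t$ and tends to $1$ as $t\to\infty$. So we can shrink $J$ again to make it nonzero on $\bar J$. Both conditions persist on an open ball $O\subseteq V\setminus X$ about $p$, of radius less than $\eps/2$.

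The ball $O$ is path-connected. It has no free points, since these form an open set containing no indefinite point. It does contain an indefinite point. Take the corresponding $A$ and $f_j$, and a measure $\mu$ on $A$ with mass zero and $d_A(\mu,\mu)>0$. By Lemma~\ref{lem:near}, the image $\mu_j$ of $\mu$ under $f_j$ satisfies
\[k_X(\mu_j,\mu_j)=-t\eps_j\,d_A(\mu,\mu)+o(\eps_j)<0\]
for large $j$. Proposition~\ref{prop:poles} now gives a pole $(S,t_0)$ with $d_H(S,X)<\eps$ and $t_0\in J$. This proves (1).

Let $\mathcal U\subseteq\mathcal V$ be open and nonempty. By (1) and Proposition~\ref{prop:persist}, magnitude is unbounded above and below on $\mathcal U$ for a dense open set of scales. If $W$ is separable, then $\mathcal V$ has a countable base, and (2) follows.
\end{proof}

\begin{example}
\label{ex:local}
In a complete connected reversible Finsler manifold, every finite subset of the tangent normed space at $p$ appears infinitesimally at $p$. If that norm is not of negative type, then neither are the nearby tangent norms. So generic continuity fails at all scales outside a meagre set.

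The theorem also applies, with $V=W$, to the space of finite persistence diagrams with the bottleneck distance. Diagrams with at least two off-diagonal points, all distinct, are dense. Moving two such points traces out an isometric copy of a small ball in $\ell_\infty^4$, which is not of negative type.
\end{example}

In a normed space, dilations remove the exceptional scales.

\begin{theorem}
\label{thm:normed}
Let $U$ be a real normed space. Unless $U$ is finite-dimensional and positive definite, magnitude is unbounded on every nonempty open subset of $\Fin(U)$, and so is nowhere continuous. If $U$ is not positive definite, it is unbounded both above and below.
\end{theorem}

\begin{proof}
Suppose $U$ is not positive definite. Then it is not of negative type, and translations and dilations show that every point is indefinite. By Theorem~\ref{thm:local}(1), there are poles $(S,t_0)$ arbitrarily close to any given $(X,1)$. By \eqref{eq:splitmag}, $|tS|$ tends to $+\infty$ on one side of $t_0$ and to $-\infty$ on the other. The space $tS$ is isometric to the subset $\{tx:x\in S\}$ of $U$, which is close to $X$.

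Now suppose $U$ is positive definite and infinite-dimensional. Then
\begin{equation}
\label{eq:var}
|Y|\ge\mu(1)^2/k(\mu,\mu)
\end{equation}
for every nonzero $\mu$ supported on $Y\in\Fin(U)$, where $t=1$ \cite[Prop.~2.4.3]{Leinster}. We first make the right-hand side large within a Euclidean ball of any radius $\eps$.

Write $e^{-\sqrt x}=\int e^{-ux}\,d\pi(u)$, where $\pi$ is a probability measure on $(0,\infty)$. By analyticity and uniqueness of Laplace transforms, the functions $u\mapsto e^{-uR^2}$ with $0<R<\eps$ span a dense subspace of $L^2(\pi+\delta_0)$. Approximate the indicator function of $\{0\}$. Given $\eta>0$, this yields finitely many $c_j\in\R$ and $R_j\in(0,\eps)$ with $\sum c_j=1$ and
\[\sum_{j,l}c_jc_l\exp\Bigl(-\sqrt{R_j^2+R_l^2}\Bigr)=\int\Bigl(\sum_jc_je^{-uR_j^2}\Bigr)^2d\pi(u)<\eta.\]
Let $e_1,\dots,e_N$ be orthonormal vectors, and put $\mu=\frac1N\sum_{i,j}c_j\delta_{R_je_i}$. This measure has mass $1$, and $k(\mu,\mu)$ tends to the sum above as $N\to\infty$. Fix $N$ with $k(\mu,\mu)<\eta$.

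By Dvoretzky's theorem \cite{Dvoretzky}, $\ell_2^N$ embeds linearly in $U$ with distortion arbitrarily close to $1$. So we can move $\mu$ into the $2\eps$-ball about a point of $X$, keeping $k(\mu,\mu)<\eta$. By \eqref{eq:var}, the union of $X$ with the support of $\mu$ has magnitude greater than $1/\eta$.
\end{proof}

\section{Magnitude is generically continuous in Riemannian manifolds}
\label{sec:stable}

From now on, $M$ is a smooth, complete, connected Riemannian manifold of dimension $n\ge2$. We take $t=1$, which loses nothing since $tM$ is again such a manifold. We use the following standard facts about cut loci \cite[Ch.~III]{Sakai}. Each $\Cut(q)$ is nowhere dense. The relation $p\in\Cut(q)$ is symmetric and defines a closed subset of $M\times M$, outside which $d^2$ is smooth.

\begin{theorem}
\label{thm:stable}
The nonsingular cut-free sets form a dense open subset of $\Fin(M)$. For each such $X$ there are $C_X,\eps_X>0$ such that every $Y\in\Fin(M)$ with $d_H(X,Y)<\eps_X$ satisfies $\bigl||Y|-|X|\bigr|\le C_X\,d_H(X,Y)$.
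\end{theorem}

The proof needs an estimate for a small cluster of points that does not depend on their number. Put $s=(n+1)/2$. The role of the Sobolev space $H^{-s}$ in Euclidean magnitude was found by Meckes \cite{MeckesCap}. The treatment of $k$ on a manifold as an elliptic pseudodifferential operator is due to Gimperlein, Goffeng and Louca \cite{GGL}.

Fix $p\in M$ and work in normal coordinates at $p$. Let $V_\eps(p)$ be the space of finitely supported measures of mass zero on the closed $\eps$-ball about $p$. Since $s>n/2$, these lie in $H^{-s}(\R^n)$, whose norm we denote by $\|\cdot\|$.

\begin{lemma}
\label{lem:cluster}
For all small $\eps$ and all $\mu\in V_\eps(p)$, the following hold, with positive constants independent of $\eps$ and $\mu$.
\begin{enumerate}
\item $c_1\|\mu\|^2\le k(\mu,\mu)\le c_2\|\mu\|^2$.
\item If $f$ is smooth near $p$, or $f=k(p,\cdot)$, then $|\mu(f)|\le c_f\,\eps^{1/2}\|\mu\|$. For smooth $f$, one can take for $c_f$ a fixed multiple of the $C^{n+1}$-norm of $f$ on a ball about $p$ of radius at least $2\eps$.
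\end{enumerate}
\end{lemma}

\begin{proof}
Near $p$, Taylor's theorem gives $d(x,y)^2=(x-y)^\top G(x,y)(x-y)$, with $G$ smooth and positive definite. The Fourier transform of $e^{-|x|}$ is a positive multiple of $(1+|\xi|^2)^{-s}$. Hence, for a constant $c>0$,
\[k(x,y)=c\int e^{i(x-y)\cdot\xi}\,(\det G)^{-1/2}\,(1+\xi^\top G^{-1}\xi)^{-s}\,d\xi.\]
So $k$ is the kernel of an elliptic pseudodifferential operator of order $-2s$ with positive principal symbol. Sobolev boundedness and G\aa rding's inequality \cite[Ch.~II]{Taylor} give
\[2c_1\|\mu\|^2-c_3\|\mu\|_{H^{-s-1/2}}^2\le k(\mu,\mu)\le c_2\|\mu\|^2\]
for smooth $\mu$ supported in a fixed small ball. By mollification, the same holds for finitely supported measures.

For (1), it remains to show that $\|\mu\|_{H^{-s-1/2}}/\|\mu\|\to0$ uniformly on $V_\eps(p)$ as $\eps\to0$. If not, Rellich's theorem produces a nonzero element of $H^{-s}$ that is supported at the origin and has mass zero. Its Fourier transform is a nonconstant polynomial. No such polynomial is square-integrable against $(1+|\xi|^2)^{-(n+1)/2}$, so this is impossible.

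For (2), let $\chi$ be a smooth function equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $F_\eps(x)=\chi(x)(f(\eps x)-f(0))/\eps$. Since $\mu$ has mass zero,
\[|\mu(f)|=\eps\,|\mu(F_\eps(\cdot/\eps))|\le\eps^{1+n/2-s}\,\|F_\eps\|_{H^s}\|\mu\|=\eps^{1/2}\,\|F_\eps\|_{H^s}\|\mu\|.\]
For smooth $f$, the norm $\|F_\eps\|_{H^s}$ is bounded as claimed. For $f=k(p,\cdot)$, write
\[f(x)=e^{-|x|}=\cosh|x|-|x|\cdot\frac{\sinh|x|}{|x|}.\]
Both $\cosh|x|$ and $\sinh|x|/|x|$ are smooth and positive. Since $e^{-|x|}\in H^s$, this identity shows first that $\chi(x)|x|\in H^s$, and then that $F_\eps$ is bounded in $H^s$.
\end{proof}

\begin{lemma}
\label{lem:corank}
If a null vector $v$ of $Z_X$ has nonzero potential at $y$, then the kernel of $Z_{X\cup\{y\}}$ has smaller dimension than that of $Z_X$.
\end{lemma}

\begin{proof}
Let $\mu+c\delta_y$ be a null vector of $Z_{X\cup\{y\}}$, with $\mu$ supported on $X$. Pairing it with $v$ gives $c\,k(v,y)=0$, so $c=0$. Thus $\mu$ is a null vector of $Z_X$ whose potential vanishes at $y$, and these form a proper subspace.
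\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Cut-free sets are dense and form an open set. Suppose $X$ is cut-free and has a null vector $v$ with $v(a)\ne0$. The potential of $v$ is not differentiable at $a$, so it is nonzero at points $y$ arbitrarily close to $a$. Adding such a point keeps the set cut-free and lowers the dimension of the kernel. Repeating this proves that nonsingular cut-free sets are dense.

Let $X$ be nonsingular and cut-free, and let $\eps=d_H(X,Y)$ be small. Then $Y$ is a disjoint union of nonempty clusters $Y_p$, one in the $\eps$-ball about each $p\in X$. Choose $p'\in Y_p$ for each $p$, and let $X'$ be the set of chosen points. We have $\R^Y=\R^{X'}\oplus N$, where $N$ consists of the sums $\mu=\sum\mu_p$ with $\mu_p\in V_\eps(p)$ supported on $Y_p$. Put $\|\mu\|^2=\sum\|\mu_p\|^2$. All implied constants below depend only on $X$ and $M$.

For distinct $p,q\in X$, the kernel $k$ is smooth near $(p,q)$. Applying Lemma~\ref{lem:cluster}(2) in each variable gives $k(\mu_p,\mu_q)=O(\eps)\|\mu\|^2$. So for small $\eps$,
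\begin{equation}
\label{eq:coercive}
k(\mu,\mu)\ge c\|\mu\|^2\qquad(\mu\in N),
\end{equation}
with $c>0$. We also have
\begin{equation}
\label{eq:coupling}
k(\delta_{p'},\mu)=O(\eps^{1/2})\|\mu\|.
\end{equation}
Indeed, Lemma~\ref{lem:cluster}(2) bounds $k(\delta_{p'},\mu_q)$ for $q\ne p$, and it bounds $k(\delta_p,\mu_p)$. The remaining term is $k(\nu,\mu_p)$, where $\nu=\delta_{p'}-\delta_p$. It is bounded by the Cauchy--Schwarz inequality in $V_\eps(p)$, because $k(\nu,\nu)\le2\eps$.

By \eqref{eq:coercive} and \eqref{eq:coupling}, eliminating the block $N$ from $Z_Y$ leaves a Schur complement of the form $Z_{X'}+O(\eps)=Z_X+O(\eps)$. For small $\eps$ this is invertible, so $Y$ is nonsingular. This proves openness. Every element of $N$ has mass zero, so $|Y|$ is the sum of the entries of the inverse of the Schur complement. That sum is $|X|+O(\eps)$.
\end{proof}

\section{Cut points destroy continuity}
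\label{sec:cut}

Say that $p$ is \emph{antipodal} to $q\neq p$ if every unit-speed geodesic from $p$ reaches $q$ at time $d(p,q)$. In that case the exponential map at $p$ presents $M$ as a closed ball with its boundary collapsed, so $M$ is homeomorphic to a sphere.

\begin{theorem}
\label{thm:cut}
Suppose $X\in\Fin(M)$ contains points $p,q$ such that $p\in\Cut(q)$ and $p$ is not antipodal to $q$. Then for every $m\in\R$, every neighbourhood of $X$ contains a nonsingular set of magnitude $m$.

Consequently, if $M$ is not homeomorphic to a sphere, magnitude is continuous at a nonsingular set if and only if that set is cut-free.
\end{theorem}

\begin{corollary}
\label{cor:closed}
Suppose $M$ is compact and not homeomorphic to a sphere. For every $t>0$ and $m\in\R$, there are finite sets $A_j\subseteq M$ with $d_H(A_j,M)\to0$ and $|tA_j|=m$ for all $j$.
\end{corollary}

\begin{proof}
A compact manifold has cut points. Apply the theorem in $tM$ to increasingly dense finite sets containing a point and one of its cut points.
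\end{proof}

In particular, the magnitude that Willerton \cite{Willerton} assigns to a homogeneous manifold of this kind cannot be recovered from arbitrary finite approximations.

The idea behind Theorem~\ref{thm:cut} is that a tiny cluster at $p$ can, in effect, lower the diagonal entry of the similarity matrix at $q$ by any amount, while barely affecting the other entries. This depends on the following failure of regularity.

\begin{proposition}
\label{prop:rough}
If $p\in\Cut(q)$ is not antipodal to $q$, then $k(q,\cdot)$ is not of class $H^s$ on any neighbourhood of $p$.
\end{proposition}

\begin{proof}
For $x\ne q$, let $U_x\subseteq T_xM$ be the compact set of initial unit vectors of minimizing geodesics from $x$ to $q$. We use three known facts. First, $d(q,\cdot)$ is locally semiconcave away from $q$ \cite{MM}. Second, its directional derivative at $x$ is $y\mapsto-\max_{u\in U_x}\langle u,y\rangle$, by the first variation formula. This is linear exactly when $U_x$ is a singleton. Third, the set $\Gamma=\{x:\#U_x\ge2\}$ is dense in $\Cut(q)$ \cite{Bishop}.

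No point $x$ is antipodal to $q$. For otherwise $d(q,\cdot)=d(q,x)-d(x,\cdot)$ would be smooth outside $\{x,q\}$. That would force $\Cut(q)=\{x\}$, and so $x=p$.

Suppose $f=k(q,\cdot)$ agrees with a function in $H^s(\R^n)$ on a coordinate ball $\Omega$ about $p$, with $q\notin\Omega$. We show that the one-dimensional Hausdorff measure $\mathcal H^1(\Gamma\cap\Omega)$ is both zero and positive.

\emph{The measure is zero.} Denote the extension by $f$ too. If $s$ is an integer, put $e=|\nabla^sf|^2$. If $s=j+\frac12$, put
\[e(x)=\int\frac{|\nabla^jf(x)-\nabla^jf(y)|^2}{|x-y|^{n+1}}\,dy.\]
In either case $e\in L^1(\R^n)$. As $n\ge2$, it follows that $\eps^{-1}\int_{B(x,\eps)}e\to0$ for $\mathcal H^1$-almost every $x$ \cite[\S2.4.3]{EG}.

Take such an $x\in\Omega$, and put $f_\eps(y)=(f(x+\eps y)-f(x))/\eps$. By scaling, the square of the order-$s$ seminorm of $f_\eps$ on the unit ball is at most $\eps^{-1}\int_{B(x,\eps)}e$. So the derivatives of $f_\eps$ of order $\lceil s\rceil$ tend to zero as distributions. The functions $f_\eps$ converge uniformly on the ball to the directional derivative of $f$ at $x$, which is therefore a polynomial. Being positively homogeneous of degree one, it is linear. Thus $x\notin\Gamma$.

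\emph{The measure is positive.} This is an instance of the propagation of singularities due to Albano and Cannarsa \cite{AC}, and we include the short argument. Take $x_0\in\Gamma\cap\Omega$. The set $U=U_{x_0}$ is neither a point nor the whole unit sphere. So $\conv U$ has a boundary point $u_0$ in the open unit ball, and $u_0\notin U$. Let $\xi\neq0$ be an outward normal to $\conv U$ at $u_0$.

In normal coordinates at $x_0$, the function $\psi(x)=c|x|^2-d(q,x)$ is convex on a small closed ball, for large $c$. Its subdifferential at $0$ is $\conv U$. For $\sigma\ge0$, let $x(\sigma)$ minimize
\[\psi(x)+\tfrac12|x|^2-\langle u_0+\sigma\xi,x\rangle\]
on that ball. Then $x(\sigma)$ is continuous, $x(0)=0$, and
\[u_0+\sigma\xi-x(\sigma)\in\partial\psi(x(\sigma))\]
for small $\sigma$. We have $x(\sigma)\ne0$ for small $\sigma>0$, because $u_0+\sigma\xi\notin\conv U$.

Suppose $x(\sigma)\notin\Gamma$ along a sequence $\sigma\to0$. Then $u_0$ is a limit of gradients of $\psi$. Limits of minimizing geodesics are minimizing, so $u_0\in U$, which is false. Hence $\Gamma\cap\Omega$ contains a nonconstant path, and has positive $\mathcal H^1$-measure.
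\end{proof}

We also need to rule out accidental vanishing of weights. Let $B$ be cut-free, let $a\in B$, and put $z=\exp_a(\eps u)$ with $|u|=1$. Suppose $f(a)=0$ and that $f$ differs from $\sum_{b\in B}c_b\,k(b,\cdot)$ by a function differentiable at $a$. Then
\begin{equation}
\label{eq:kink}
f(z)=\eps\,(\ell(u)-c_a)+o(\eps)
\end{equation}
for a linear form $\ell$. If $c_a\ne0$, the leading coefficient is nonzero for all $u$ outside a nowhere dense subset of the unit sphere, since $n\ge2$.

\begin{lemma}
\label{lem:weights}
Let $B$ be nonsingular and cut-free. By adding finitely many points arbitrarily close to $B$, outside any given closed nowhere dense set, one can obtain a nonsingular cut-free set whose weights are all nonzero.
\end{lemma}

\begin{proof}
Suppose the weighting $w$ vanishes somewhere. All entries of $Z_B$ are positive, so $Z_B^{-1}$ is not block diagonal for any nontrivial partition of $B$. Hence there are $a,b$ with $w(a)\ne0$, $w(b)=0$ and $Z_B^{-1}(b,a)\ne0$.

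Add the point $z=\exp_a(\eps u)$. By \eqref{eq:kink}, $r_B(z)=\eps(w(a)+\ell(u))+o(\eps)$. By Lemmas~\ref{lem:schur} and~\ref{lem:near}, as $\eps\to0$ the new weights at $z$ and $a$ tend to $\frac12(w(a)\pm\ell(u))$. The others tend to their old values. The new weight at $b$ is $-L_b(z)$ times the weight at $z$, and \eqref{eq:kink} applies to $L_b$.

So for generic $u$ and small $\eps$, the number of zero weights decreases. This remains true if $z$ is moved slightly to avoid the given set. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
The second claim follows from the first and Theorem~\ref{thm:stable}. In proving the first, we make only arbitrarily small changes to $X$ in the Hausdorff metric.

\emph{Step 1: a nonsingular set.} Move the points other than $p$ and $q$ so that these two form the only pair of mutual cut points. Let $v$ be a nonzero null vector. If $v(q)\neq0$, its potential is not of class $H^s$ near $p$, by Proposition~\ref{prop:rough}. If $v(q)=0$, its potential is not differentiable at any point of its support. In either case the potential is nonzero at points arbitrarily close to $X$ and outside the cut loci of all points of $X$.

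By Lemma~\ref{lem:corank}, we may therefore assume that $X$ is nonsingular. We may also assume that $|X|\ne m$, or there is nothing to prove.

\emph{Step 2: separating $q$.} Form $B$ from $X$ by replacing $q$ with a nearby point $q'\neq q$ outside the cut loci of all points of $X$. Then $B$ is nonsingular and cut-free, and $B\cap\Cut(q)=\{p\}$. Put
\[k_0=k_B(q,q),\qquad r_0=r_B(q),\qquad \lambda_*=k_0-\frac{r_0^2}{m-|B|}.\]
As $q'\to q$, we have $|B|\to|X|$, $k_0\sim2d(q,q')$ and $r_0=O(d(q,q'))$. So we can arrange that $|B|\ne m$ and $\lambda_*>0$. These conditions persist when we add points close enough to $B$ and outside $\Cut(q)\cup\{q\}$. By Lemma~\ref{lem:weights}, we may thus assume that all weights of $B$ are nonzero.

We can also arrange that $r_0\ne0$. There is $a\in B\setminus\{p\}$ with $L_a(q)\ne0$. Otherwise $k(\cdot,q)$ would be proportional to $k(\cdot,p)$ on $B$, which fails on $\{p,q'\}$. Now \eqref{eq:kink} applies at $a$ to both $r_B$ and $k_B(\cdot,q)$. So if $r_0=0$, then for suitable $z$ arbitrarily close to $a$,
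\[r_{B\cup\{z\}}(q)=-\frac{r_B(z)\,k_B(z,q)}{k_B(z,z)}\ne0,\]
and we add $z$ to $B$. From now on $B$ is fixed.

\emph{Step 3: clusters at $p$.} Let $D$ be the open $\eps$-ball about $p$ with its centre removed, and let $C\subseteq D$ be finite. For a measure $\mu$ on $C$, put $\mu^\circ=\mu-\mu(1)\delta_p$, an element of $V_\eps(p)$. By Lemma~\ref{lem:cluster},
\[k_B(\mu,\mu)=k_B(\mu^\circ,\mu^\circ)=k(\mu^\circ,\mu^\circ)+O(\eps)\|\mu^\circ\|^2.\]
For small $\eps$ this is comparable to $\|\mu^\circ\|^2$. So $k_B|_C$ is positive definite, and
\[(f,f)_C=\sup_{\mu\ne0}\frac{\mu(f)^2}{k_B(\mu,\mu)}.\]
By Lemma~\ref{lem:cluster}(2), $(r_B,r_B)_C=O(\eps)$, uniformly in $C$.

Put $g=k_B(\cdot,q)$ and $\lambda(C)=(g,g)_C$. For every small $\eps$, the function $\lambda$ is unbounded. Otherwise $\mu^\circ\mapsto\mu^\circ(g)$ would be bounded in the $H^{-s}$-norm. By the Hahn--Banach theorem, $g$ would then agree near $p$, up to a constant, with an $H^s$ function. But $g-k(q,\cdot)$ is of class $H^s$ near $p$, so this contradicts Proposition~\ref{prop:rough}.

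Choose a set $C$ with $\lambda(C)>2\lambda_*$, and let $N=\#C$. There is also an $N$-point subset of $D$ with $\lambda<\lambda_*/2$. Indeed, $\lambda(C)=k_0-k_{B\cup C}(q,q)$, so by the remark after Lemma~\ref{lem:near} it suffices to add $N$ points successively, each close enough to $p$. As $n\ge2$, the space of $N$-point subsets of $D$ is path-connected. It therefore contains a path along which $\lambda$ runs from $\lambda_*/2$ to $2\lambda_*$ without exceeding $2\lambda_*$.

\emph{Step 4: attaining $m$.} Along this path, the Cauchy--Schwarz inequality gives $(r_B,g)_C=O(\eps^{1/2})$. By Lemma~\ref{lem:schur}, uniformly along the path,
\[|B\cup C|=|B|+O(\eps),\qquad r_{B\cup C}(q)=r_0+O(\eps^{1/2}).\]
Consequently,
\[\bigl(m-|B\cup C|\bigr)\,k_{B\cup C}(q,q)-r_{B\cup C}(q)^2=\bigl(m-|B|\bigr)\bigl(\lambda_*-\lambda(C)\bigr)+O(\eps^{1/2}).\]
For small $\eps$ this expression changes sign along the path, so it vanishes at some $C$. There $r_{B\cup C}(q)\ne0$, and hence $k_{B\cup C}(q,q)\ne0$. Thus $B\cup C\cup\{q\}$ is nonsingular, and
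\[|B\cup C\cup\{q\}|=|B\cup C|+\frac{r_{B\cup C}(q)^2}{k_{B\cup C}(q,q)}=m.\qedhere\]
\end{proof}

\end{document}
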